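# A Short Proof of Strong Convergence for an Accelerated Alternated Inertial Relaxed CQ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmad and Kumam proposed a relaxed $\mathcal{CQ}$ algorithm with alternated inertia and a three-term conjugate gradient-like direction. Their main theorem states that it converges strongly to the minimum-norm solution of a consistent split feasibility problem in real Hilbert spaces, for level sets of convex functions whose subdifferentials are bounded on bounded sets. We give a short, self-contained proof under their conditions on the parameters. It rests on a single one-step inequality and the weak lower semicontinuity of the norm. No preliminary boundedness lemma is needed, and the even and odd iterates are treated together. Their boundedness hypothesis on the generated sequences is not used, and relaxation parameters tending to $1$ are covered.

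**MSC:** 47J25, 47H09, 65K15

**Keywords:** Split feasibility problem; Relaxed $\mathcal{CQ}$ method; Alternated inertia; Minimum-norm solution

## 1. Introduction

Let $\mathcal A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be closed and convex. The split feasibility problem of Censor and Elfving [5] asks for a point of

$$\Omega=\{s\in\mathcal C:\ \mathcal As\in\mathcal Q\}.\tag{1.1}$$

Byrne's $\mathcal{CQ}$ algorithm [4] solves it with projections onto $\mathcal C$ and $\mathcal Q$ and a step size depending on $\|\mathcal A\|$. Suppose that

$$\mathcal C=\{s: l(s)\le0\},\qquad \mathcal Q=\{t:k(t)\le 0\}$$

for convex functions $l:\mathcal H_1\to\mathbb R$ and $k:\mathcal H_2\to\mathbb R$. Yang [15] replaced these sets, at the current iterate $s_n$, by

$$\mathcal C_n=\{s: l(s_n)\le\langle\phi_n,s_n-s\rangle\},\qquad \mathcal Q_n=\{t:k(\mathcal As_n)\le\langle\varphi_n,\mathcal As_n-t\rangle\},\tag{1.2}$$

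where $\phi_n\in\partial l(s_n)$ and $\varphi_n\in\partial k(\mathcal As_n)$. The subgradient inequality gives $\mathcal C\subseteq\mathcal C_n$ and $\mathcal Q\subseteq\mathcal Q_n$. López et al. [10] removed the dependence on $\|\mathcal A\|$ by computing the step size from

$$g_n(s)=\tfrac12\|(I-P_{\mathcal Q_n})\mathcal As\|^2,\qquad \nabla g_n(s)=\mathcal A^*(I-P_{\mathcal Q_n})\mathcal As.\tag{1.3}$$

Two acceleration devices are relevant here. The first is the alternated inertia of Mu and Peng [11], which was applied to (1.1) in [12] and, with strong convergence, in [1]. The second is the three-term conjugate gradient-like direction of Iiduka [8]. Ahmad and Kumam [2] combined them in Algorithm 1 below. Their Theorem 3.7 asserts strong convergence to $P_\Omega0$.

The proof in [2] is the only earlier one that we know. It derives two parallel families of estimates, each for the even and for the odd iterates, and proves separately that the directions and the iterates are bounded. It then applies a lemma of He and Yang [7]. Along the way it assumes that some of the generated sequences are bounded.

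We prove the theorem without that assumption, in three steps.

1. The extrapolated points satisfy an ordinary relaxed iteration, so a single energy serves for every $n$.
2. We measure the regularization at the *output* $m_n$ of the projection. This produces the term $\|P_\Omega0\|^2-\|m_n\|^2$ in place of the usual inner products.
3. Along a subsequence on which this term outweighs the scaled residual, $m_n$ is automatically bounded and the residual vanishes. Thus boundedness never has to be proved in advance.

Several ingredients are known. The equivalence of alternated inertia and alternated relaxation is due to Iutzeler and Hendrickx [9]. Energies containing an inertial term are standard; compare [3]. Lemma 2.1 is a case of the three-point inequality for proximal steps [6], and Lemma 2.3 is a form of Xu's lemma [14]. We recall from Wang [13] the device of placing the residual, divided by the regularization parameter, in the remainder term of that lemma. Lemma 3.5 adapts the classical compactness argument for penalty and Tikhonov methods. Our contribution is the energy inequality that joins these ingredients. All the lemmas are proved below.

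## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $D$ in a real Hilbert space, the metric projection satisfies

$$\langle x-P_Dx,\ P_Dx-z\rangle\ge0\qquad(z\in D).\tag{2.1}$$

We also use the identity

$$\|(1-\gamma)x+\gamma y\|^2=(1-\gamma)\|x\|^2+\gamma\|y\|^2-\gamma(1-\gamma)\|x-y\|^2.\tag{2.2}$$

**Lemma 2.1.** *Let $D$ be closed and convex, $z\in D$, $\beta\in(0,1)$ and $m=P_D((1-\beta)p)$. Then*

$$\|m-z\|^2\le\|p-z\|^2-\|p-m\|^2+\frac{\beta}{1-\beta}\big(\|z\|^2-\|m\|^2-\|m-z\|^2\big).$$

*Proof.* Since $(1-\beta)p-m=(1-\beta)(p-m)-\beta m$, inequality (2.1) gives

$$2\langle p-m,m-z\rangle\ge\frac{\beta}{1-\beta}\,2\langle m,m-z\rangle .$$

The left side equals $\|p-z\|^2-\|p-m\|^2-\|m-z\|^2$, and $2\langle m,m-z\rangle=\|m\|^2+\|m-z\|^2-\|z\|^2$. ∎

For $\mu>0$, define the self-adaptive step

$$W_n(\mu,x)=\frac{\mu\, g_n(x)}{\|\nabla g_n(x)\|^2}\,\nabla g_n(x),$$

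with $W_n(\mu,x)=0$ when $\nabla g_n(x)=0$.

**Lemma 2.2.** *Let $z\in\Omega$, $w=W_n(\mu,x)$ and $r=(I-P_{\mathcal Q_n})\mathcal Ax$. Then*

$$\langle w,x-z\rangle\ge\frac2\mu\|w\|^2\qquad\text{and}\qquad \mu\|r\|\le2\|\mathcal A\|\,\|w\|.$$

*Proof.* Since $\mathcal Az\in\mathcal Q_n$, inequality (2.1) gives

$$\langle\nabla g_n(x),x-z\rangle=\langle r,\mathcal Ax-\mathcal Az\rangle\ge\|r\|^2=2g_n(x).$$

If $\nabla g_n(x)=0$, then $r=0$ and both claims hold. Otherwise, multiplying by $\mu g_n(x)/\|\nabla g_n(x)\|^2$ gives the first claim. The second follows from $2\|w\|=\mu\|r\|^2/\|\mathcal A^*r\|$ and $\|\mathcal A^*r\|\le\|\mathcal A\|\|r\|$. ∎

**Lemma 2.3.** *Suppose that $E_n\ge0$, $\sigma_n\in[0,1]$ and $E_{n+1}\le(1-\sigma_n)E_n+\sigma_n\Gamma_n$ for all large $n$. If $\sum\sigma_n=\infty$ and $\limsup\Gamma_n\le0$, then $E_n\to0$.*

*Proof.* Fix $\rho>0$. For large $n$ we have $\Gamma_n\le\rho$, so $(E_{n+1}-\rho)^+\le(1-\sigma_n)(E_n-\rho)^+$. Since $\sum\sigma_n=\infty$, it follows that $(E_n-\rho)^+\to0$. ∎

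## 3. Iterative method and its convergence analysis

All of the following hypotheses are among those of [2].

**Assumption 3.1.**

- (A1) $\Omega\neq\emptyset$.
- (A2) The functions $l$ and $k$ are convex, weakly lower semicontinuous and subdifferentiable everywhere.
- (A3) The operators $\partial l$ and $\partial k$ are bounded on bounded sets.

**Assumption 3.2.**

- (B1) $\lambda_n,\alpha_n,\beta_n,\delta_n\in(0,1)$, with $\beta_n\to0$, $\sum\beta_n=\infty$, $\alpha_n/\beta_n\to0$, $\delta:=\lim\delta_n\ne0$ and
$$\lambda_{n+1}<\frac{1-\delta_n}{\delta_n(1+\delta_n)}.$$
- (B2) $\varepsilon>0$, $\eta_n\in(0,2/\varepsilon)$, $\pi_n\in(0,4)$ and $\liminf\pi_n(4-\pi_n)>0$.
- (B3) $\vartheta>0$, the sequence $\{x_n\}\subset\mathcal H_1$ is bounded, $\varsigma_n^{(i)}\ge0$ and $\varsigma_n^{(i)}/\beta_n\to0$ for $i=1,2$.

The next scheme is Algorithm 2 of [2]. In the notation of that paper, $v_n=\varepsilon\tau_n\nabla g_n(s_n)$ and $w_n=\theta_n\nabla g_n(h_n)=h_n-A_{g_n}h_n$. We allow any initial direction.

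> **Algorithm 1.** Choose $s_0,s_1,d_1\in\mathcal H_1$. For $n\ge1$, perform the following steps.
>
> **Step 1.** Set $u_n=s_n$ for even $n$, and $u_n=s_n+\lambda_n(s_n-s_{n-1})$ for odd $n$.
>
> **Step 2.** Set $v_n=W_n(\varepsilon\eta_n,s_n)$, $\ a_n=u_n-v_n$ and $h_n=(1-\alpha_n)a_n$.
>
> **Step 3.** Set $w_n=W_n(\pi_n,h_n)$, $\ d_{n+1}=-\vartheta^{-1}w_n+\varsigma_n^{(1)}d_n-\varsigma_n^{(2)}x_n$ and $p_n=h_n+\vartheta d_{n+1}$.
>
> **Step 4.** Set $m_n=P_{\mathcal C_n}((1-\beta_n)p_n)$ and $s_{n+1}=(1-\delta_n)u_n+\delta_nm_n$.

Assumptions 3.1 and 3.2 are in force throughout this section. The set $\Omega$ is closed and convex, and we fix $z=P_\Omega0$. One iteration moves along the chain $u_n,a_n,h_n,p_n,m_n$. We record its moves by

$$G_n=\|u_n-a_n\|^2+\|a_n-h_n\|^2+\|h_n-p_n\|^2+\|p_n-m_n\|^2,$$

and we put

$$R_n=G_n+\|u_n-s_n\|^2+\|\vartheta d_n\|^2,\qquad F_n=R_n+\|m_n-z\|^2,\qquad b_n=\frac{\beta_n}{1-\beta_n}.$$

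With $e_n=\vartheta(\varsigma_n^{(1)}d_n-\varsigma_n^{(2)}x_n)$, Step 3 gives

$$p_n-h_n=\vartheta d_{n+1}=e_n-w_n,\qquad \|e_n\|\le\varsigma_n\big(1+\sqrt{R_n}\big),\tag{3.1}$$

where $\varsigma_n=\varsigma_n^{(1)}+\vartheta\varsigma_n^{(2)}\sup_j\|x_j\|$. By (B3), $\varsigma_n/\beta_n\to0$.

We begin with the inertial step. Let $\mu_n=\lambda_{n+1}$ for even $n$ and $\mu_n=0$ for odd $n$, and put $\gamma_n=(1+\mu_n)\delta_n$.

**Lemma 3.3.** *For every $n\ge1$ we have $\delta_n\le\gamma_n\le1$ and*

$$\|u_{n+1}-z\|^2+2\delta_n\|u_{n+1}-s_{n+1}\|^2\le(1-\gamma_n)\|u_n-z\|^2+\gamma_n\|m_n-z\|^2 .$$

*Proof.* Steps 1 and 4 give

$$u_{n+1}-s_{n+1}=\mu_n\delta_n(m_n-u_n),\qquad u_{n+1}=(1-\gamma_n)u_n+\gamma_nm_n .$$

By (B1), $1-\gamma_n\ge\mu_n\delta_n^2\ge0$. Also $\gamma_n\ge2\mu_n\delta_n$, because $\mu_n<1$. Hence $\gamma_n(1-\gamma_n)\ge2\delta_n(\mu_n\delta_n)^2$, and (2.2) gives the claim. ∎

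Next we follow the chain from $u_n$ to $m_n$.

**Lemma 3.4.** *There are a constant $\kappa\in(0,\frac13]$ and numbers $\rho_n\to0$ such that*

$$\|m_n-z\|^2\le\|u_n-z\|^2+\tfrac32\|u_n-s_n\|^2-\kappa G_n+b_nH_n,$$

*where $H_n=\|z\|^2-\|m_n\|^2-\|m_n-z\|^2+\rho_n(1+F_n)$.*

*Proof.* By (B2), we can choose $\kappa\in(0,\frac13]$ with $2\kappa\le4/\pi_n-1$ for all $n$.

Since $\varepsilon\eta_n<2$, Lemma 2.2 gives $\langle v_n,s_n-z\rangle\ge\|v_n\|^2$. Together with $2xy\le\frac23x^2+\frac32y^2$, this yields

$$\begin{aligned}\|a_n-z\|^2&\le\|u_n-z\|^2-\|v_n\|^2-2\langle v_n,u_n-s_n\rangle\\&\le\|u_n-z\|^2-\tfrac13\|u_n-a_n\|^2+\tfrac32\|u_n-s_n\|^2 .\end{aligned}\tag{3.2}$$

Lemma 2.1 with $D=\mathcal H_1$ gives

$$\|h_n-z\|^2\le\|a_n-z\|^2-\|a_n-h_n\|^2+\frac{\alpha_n}{1-\alpha_n}\|z\|^2 .\tag{3.3}$$

By Lemma 2.2, $\|h_n-w_n-z\|^2\le\|h_n-z\|^2-2\kappa\|w_n\|^2$. By (3.1), $h_n-w_n=p_n-e_n$ and $\|h_n-p_n\|^2\le2\|w_n\|^2+2\|e_n\|^2$. Therefore

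$$\begin{aligned}\|p_n-z\|^2&=\|h_n-w_n-z\|^2-\|e_n\|^2+2\langle e_n,p_n-z\rangle\\&\le\|h_n-z\|^2-\kappa\|h_n-p_n\|^2+4\varsigma_n(1+F_n).\end{aligned}\tag{3.4}$$

For the last term we used $\|e_n\|\le\varsigma_n\sqrt{2(1+F_n)}$ and $\|p_n-z\|\le\|p_n-m_n\|+\|m_n-z\|\le\sqrt{2F_n}$.

Lemma 2.1 with $D=\mathcal C_n$ gives

$$\|m_n-z\|^2\le\|p_n-z\|^2-\|p_n-m_n\|^2+b_n\big(\|z\|^2-\|m_n\|^2-\|m_n-z\|^2\big).\tag{3.5}$$

Add (3.2)–(3.5) and take $\rho_n=b_n^{-1}\big(4\varsigma_n+\frac{\alpha_n}{1-\alpha_n}\|z\|^2\big)$. This tends to $0$ by (B1) and (B3). ∎

The last lemma is the only place where weak compactness enters.

**Lemma 3.5.** *If $M_n\to+\infty$, then $\liminf\big(\|m_n\|^2+M_nR_n\big)\ge\|z\|^2$.*

*Proof.* Suppose instead that $\|m_n\|^2+M_nR_n\le L<\|z\|^2$ along a subsequence. All limits below are taken along it. Then $R_n\to0$ and $\{m_n\}$ is bounded. After a further extraction, $m_n\rightharpoonup s^*$ with $\|s^*\|^2\le L$.

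Since $R_n\to0$, we have $s_n-m_n\to0$ and $s_n-h_n\to0$, and (3.1) gives $w_n\to0$. In particular, $s_n\rightharpoonup s^*$ and $\mathcal As_n\rightharpoonup\mathcal As^*$, and (A3) shows that $\phi_n$ and $\varphi_n$ are bounded along the subsequence.

Put $q_n=P_{\mathcal Q_n}\mathcal Ah_n$. Since $\inf\pi_n>0$, Lemma 2.2 gives $\mathcal Ah_n-q_n\to0$, and so $\mathcal As_n-q_n\to0$. As $m_n\in\mathcal C_n$ and $q_n\in\mathcal Q_n$, definition (1.2) yields

$$l(s_n)\le\langle\phi_n,s_n-m_n\rangle\to0,\qquad k(\mathcal As_n)\le\langle\varphi_n,\mathcal As_n-q_n\rangle\to0 .$$

By (A2), $s^*\in\Omega$. But $\|s^*\|<\|z\|$, which contradicts $z=P_\Omega0$. ∎

**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, the whole sequence $\{s_n\}$ generated by Algorithm 1 converges strongly to $P_\Omega0$.*

*Proof.* Put $c=\kappa\delta/4$ and $t_n=\gamma_nb_n$. Then $t_n>0$, $t_n\to0$ and $\sum t_n\ge\sum\delta_n\beta_n=\infty$. For $n\ge2$, define

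$$E_n=\|u_n-z\|^2+2\delta_{n-1}\|u_n-s_n\|^2+c\|\vartheta d_n\|^2 .$$

The Cauchy–Schwarz inequality along $u_n,a_n,h_n,p_n,m_n,z$ gives $\|u_n-z\|^2\le5(G_n+\|m_n-z\|^2)$. Hence

$$E_n\le5F_n.\tag{3.6}$$

By (3.1), $\|\vartheta d_{n+1}\|^2\le G_n$. Moreover, $\gamma_n\|u_n-s_n\|^2=\delta_n\|u_n-s_n\|^2$, since for each $n$ either $u_n=s_n$ or $\gamma_n=\delta_n$. Inserting Lemma 3.4 into Lemma 3.3 therefore gives

$$E_{n+1}\le E_n-\big(2\delta_{n-1}-\tfrac32\delta_n\big)\|u_n-s_n\|^2-c\|\vartheta d_n\|^2-(\kappa\gamma_n-c)G_n+t_nH_n .$$

Now $2\delta_{n-1}-\frac32\delta_n\to\delta/2>c$ and $\kappa\gamma_n-c\ge\kappa\delta_n-c\to3c$. Thus, for large $n$,

$$E_{n+1}\le E_n-cR_n+t_nH_n=E_n-t_n(1-\rho_n)F_n+t_n\Gamma_n,$$

where we substituted $\|m_n-z\|^2=F_n-R_n$ and set

$$\Gamma_n=\|z\|^2-\|m_n\|^2-\Big(\frac c{t_n}-1\Big)R_n+\rho_n .$$

Lemma 3.5 with $M_n=c/t_n-1$ shows that $\limsup\Gamma_n\le0$. Eventually $\rho_n\le\frac12$, and then (3.6) gives

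$$E_{n+1}\le\Big(1-\frac{t_n}{10}\Big)E_n+\frac{t_n}{10}\,(10\,\Gamma_n).$$

By Lemma 2.3, $E_n\to0$. Since $\delta>0$, both $u_n-z$ and $u_n-s_n$ tend to $0$. Hence $s_n\to z$. ∎

**Remark 3.7.** Theorem 3.6 contains [2, Theorem 3.7], with two hypotheses removed.

(i) Condition (B4) of [2] requires $\{(I-P_{\mathcal Q})\mathcal Ah_n\}$ and $\{h_n-w_n-z\}$ to be bounded. This is now a consequence of the theorem. Indeed, $\{h_n\}$ is bounded by (3.2) and (3.3), while $\|(I-P_{\mathcal Q})\mathcal Ah_n\|\le\|\mathcal A\|\|h_n-z\|$ and $\|h_n-w_n-z\|\le\|h_n-z\|$.

(ii) The condition $\liminf\eta_n(2-\eta_n)>0$ of [2] is not used.

**Remark 3.8.** The proof of [2, Theorem 3.7] starts from a positive lower bound for

$$\delta_n(1+\lambda_{n+1})\big(1-\delta_n-\lambda_{n+1}\delta_n(1+\delta_n)\big).$$

Condition (B1) does not supply such a bound, since the expression tends to $0$ when $\delta=1$. The proof above needs no such bound, because it controls $m_n-u_n$ through $G_n$.

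## 4. Applications

In [2], the algorithm is used to compute the output weights $B$ of an extreme learning machine with hidden-layer matrix $\mathsf H$ and target matrix $\mathsf T$. In finite dimensions, with the Frobenius inner product, this is problem (1.1) for

$$\mathcal AB=\mathsf HB,\qquad l(B)=\nu_1\|B\|_1+\nu_2\|B\|_2^2-\nu_0,\qquad k(Y)=\tfrac12\|Y-\mathsf T\|_2^2,$$

where $\nu_1,\nu_2\ge0$ and $\nu_0>0$. Conditions (A2) and (A3) hold because $l$ and $k$ are finite convex functions on finite-dimensional spaces.

The experiments in [2] use a constant sequence $\{x_n\}$, the values $\varepsilon=1.7$, $\vartheta=3$, $\pi_n=2$, $\eta_n=2/\varepsilon-0.001$, and

$$\lambda_n=\frac{2n+1}{10^5n^5+1},\quad \beta_n=\frac1{10^4n+1},\quad \alpha_n=\frac1{(n+1)^5},\quad \delta_n=\frac{10n}{10n+1},\quad \varsigma_n^{(i)}=\frac1{10n^5+1}.$$

These satisfy Assumption 3.2. The only condition that is not immediate follows from

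$$\lambda_{n+1}\le\frac{3}{10^5(n+1)^4}<\frac{1-\delta_n}{2}<\frac{1-\delta_n}{\delta_n(1+\delta_n)}.$$

Here $\delta=1$, which is the case discussed in Remark 3.8. Provided that $\mathsf HB=\mathsf T$ has a solution with $l(B)\le0$, Theorem 3.6 shows that the iterates converge to the one of least Frobenius norm. The theorem makes no claim when there is no such solution.

## 5. Conclusion

Under Assumptions 3.1 and 3.2, strong convergence of the Ahmad–Kumam algorithm follows from one recursion for the energy $E_n$. The remainder in that recursion is controlled by the minimality of $\|P_\Omega0\|$, so boundedness of the iterates and directions is a conclusion of the proof. The argument applies to every limit $\delta\in(0,1]$ of the relaxation parameters.
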